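# Directional Stationarity from Random Exploration: A Short Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenstein and Hallak proved that adding one random trial step per iteration to an arbitrary feasible method makes all accumulation points directionally (d-)stationary, almost surely. This paper gives a short proof of their full theorem, with no auxiliary lemmas. The gains of the sampled steps have a bounded sum. By Tonelli's theorem, almost every *fixed* step then has summable gains along the same run. Passing to the limit shows that each accumulation point minimizes a proximal regularization of the objective over the feasible points within the sampling radius, which implies d-stationarity. The argument needs only continuity in place of local Lipschitz continuity, and it works in any norm.

## 1 Introduction

### 1.1 Problem formulation

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $h\colon\mathbb R^n\to\mathbb R$ be a possibly nonsmooth, nonconvex function. The problem of interest is

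$$\min_{x\in C}h(x).\tag{1}$$

Many methods for (1) can converge to points that still admit a feasible descent direction. Greenstein and Hallak [2026a, Theorem 4.1] showed that this almost surely does not happen if every proposal of the method has to compete with one random trial point.

Their proof follows the steps that are actually sampled. It extracts a subsequence along which the iterate, the direction and the step size are all controlled, and then establishes feasibility and decrease uniformly over a window of steps. We instead average over the sample before taking any limit. The step can then be held fixed while the iterates converge, so no uniform estimate is needed.

**Main contributions.**

- **A short proof.** We prove the theorem under its original hypotheses, including randomized and adaptive oracles, from one telescoping sum and one exchange of integrals (Theorem 4.1, Section 4).
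- **A sharper conclusion.** The proof yields a proximal inequality that is stronger than d-stationarity and cannot be improved for arbitrary oracles (Remark 4.1).
- **Weaker hypotheses.** The proof uses neither Lipschitz continuity nor the Euclidean structure. The extension to other norms was left open in [Greenstein and Hallak, 2026a, Section 1.2] (Remark 4.2).

### 1.2 Mathematical preliminaries

Write $\|\cdot\|$ for the Euclidean norm, $S^{n-1}$ for its unit sphere, and $[a]_+:=\max\{a,0\}$. Let $L$ be the linear subspace parallel to $\operatorname{aff}C$. We assume $L\ne\{0\}$, since otherwise $C$ is a single point and there is nothing to prove. The original theorem makes two assumptions on $h$.

**Assumption 1 (A1).** The function $h$ is locally Lipschitz, and $h^*:=\inf_C h>-\infty$.

**Assumption 2 (A2).** For all $x\in C$ and $d\in\mathbb R^n$, the limit $h'(x;d):=\lim_{t\downarrow0}\,(h(x+td)-h(x))/t$ exists.

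**Definition 1.1 (D-stationarity).** The feasible directions at $x\in C$ form the set $D_C(x):=\{d: x+\lambda d\in C\text{ for some }\lambda>0\}$. The point $x$ is *d-stationary* if $h'(x;d)\ge0$ for all $d\in D_C(x)$.

We use two textbook facts.

- **(F1) Tonelli's theorem** [Folland, 1999, Theorem 2.37]. Countable sums and integrals of nonnegative jointly measurable functions against probability measures may be taken in any order. In particular, if $X$ and $Y$ are independent random vectors, $Y$ has law $\mu$, and $\varphi\ge0$ is Borel, then $\mathbb E\,\varphi(X,Y)=\mathbb E\int\varphi(X,s)\,\mu(ds)$.
- **(F2) Density of the relative interior** [Rockafellar, 1970, Theorem 6.3]. For convex $C\subseteq\mathbb R^n$, the interior of $C$ relative to $\operatorname{aff}C$, denoted $\operatorname{ri}C$, is dense in $C$.

## 2 Related Work

**Random exploration.** The algorithm, the d-stationarity theorem and the telescoping argument for its part (i) are due to Greenstein and Hallak [2026a]. They prove part (ii) by contradiction: a descent direction at an accumulation point would produce infinitely many accepted steps of length bounded away from zero. Their later paper [2026b, Theorem 6.2] follows the same strategy for a variant with exact line searches. We know of no other proof. Table 1 shows what replaces each component of the original argument.

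**Randomized DC programming.** The use of expected decrease to obtain d-stationarity appears in Pang, Razaviyayn and Alvarado [2017, Section 5.2]. They sample one of finitely many convex subproblems of a difference-of-convex (DC) program and apply supermartingale convergence; see also Le Thi, Huynh and Pham Dinh [2026]. Our averaging step applies this standard idea to a continuum of trial steps.

**Direct search with a fixed radius.** The revealing step of Audet, Batailly and Kojtych [2022] and Audet, Bouchet and Bourdin [2022] also samples in a ball of constant radius. Audet, Bouchet and Bourdin [2024, Proposition 2 and Theorem 1] deduce local optimality when the evaluated points are dense near a limit point. They do so by extending a comparison of function values by continuity, on sets contained in the closure of their interior. Our limiting step uses the same device, but we never have to show that the evaluated points are dense.

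*Table 1: Components of the two proofs of part (ii).*

| Task | Greenstein and Hallak [2026a] | This paper |
|---|---|---|
| Randomness | Lemma 4.2: conditional Borel–Cantelli on a five-index countable grid, then a diagonal subsequence | Tonelli's theorem |
| Feasibility | Lemma 4.3: a uniform step length, from a simplex inside the feasible cone | Definition of $\operatorname{ri}C$ |
| Decrease | Lipschitz estimates, uniform over a window of step sizes | A limit with the step fixed |
| Boundary directions | Lemmas 1.1 and 4.4: continuity of $h'(x;\cdot)$ and (F2) for the cone | Continuity of $h$ and (F2) |

## 3 The Random Exploration Procedure

Algorithm 1 combines Algorithms 1 and 2 of Greenstein and Hallak [2026a]. The oracle $\mathcal O_C$ represents the base method. It returns points of $C$, and it may be randomized and depend on the history.

> **Algorithm 1 (Base method with random exploration).**
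> **Input:** $x^0\in C$, an oracle $\mathcal O_C$, and $\gamma,r\in(0,\infty)$. For $k=0,1,2,\dots$:
>
> 1. Draw a direction $v^k_{ex}$ from a law with support $S^{n-1}\cap L$, and a step size $\hat t^k$ from a law with support $[0,r]$. Put $s^k:=\hat t^k v^k_{ex}$.
> 2. If $x^k+s^k\in C$ and $h(x^k+s^k)+\frac\gamma2(\hat t^k)^2<h(x^k)$, accept the step and set $t^k_{ex}:=\hat t^k$. Otherwise set $t^k_{ex}:=0$.
> 3. Put $y^{k+1}:=x^k+t^k_{ex}v^k_{ex}$ and $z^{k+1}:=\mathcal O_C(x^k)$.
> 4. Let $x^{k+1}$ be a point of $\{y^{k+1},z^{k+1}\}$ with the least value of $h$.

All iterates lie in $C$. As in the original setting, the pairs $(v^k_{ex},\hat t^k)$ have a common law with independent components. Each pair is independent of the history, which consists of $x^0,\dots,x^k$ and the earlier samples.

**Remark 3.1 (Law of the trial step).** Let $B:=\{s\in L:\|s\|\le r\}$. We need only two consequences of the sampling rules.

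- **(S1)** The steps $s^k$ have a common law $\mu$ on $B$, and $s^k$ is independent of $x^k$.
- **(S2)** Every nonempty relatively open subset of $B$ has positive $\mu$-measure.

The first is immediate. For the second, the map $(t,v)\mapsto tv$ sends $[0,r]\times(S^{n-1}\cap L)$ continuously onto $B$. The preimage of a nonempty relatively open set therefore contains a product of two nonempty relatively open sets. This product has positive probability, by independence and the support conditions.

## 4 Convergence Analysis

The following is Theorem 4.1 of Greenstein and Hallak [2026a], with inequality (2) added to its conclusion.

**Theorem 4.1 (D-stationarity of accumulation points).** *Suppose that A1 and A2 hold, and run Algorithm 1 with an arbitrary feasible oracle.*

*(i) The series $\sum_{k\ge0}(t^k_{ex})^2$ converges, and hence $t^k_{ex}\to0$.*

*(ii) With probability one, every accumulation point $x^*$ of $\{x^k\}$ is d-stationary and satisfies*

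$$h(x^*)\le h(x^*+s)+\tfrac\gamma2\|s\|^2\qquad\text{whenever } x^*+s\in C\text{ and }\|s\|<r.\tag{2}$$

The proof tracks the *gain* of a step, meaning the margin by which it passes the acceptance test. Averaging produces a dense set of steps whose gains vanish along the entire run. This set does not depend on the accumulation point, so one event of probability one serves all accumulation points.

*Proof.* For $x\in C$ and $s\in B$, define the gain to be the nonnegative Borel function

$$g(x,s):=\begin{cases}\big[h(x)-h(x+s)-\frac\gamma2\|s\|^2\big]_+ & \text{if }x+s\in C,\\[2pt] 0&\text{otherwise.}\end{cases}$$

*(i) Telescoping.* For every $k$,

$$\tfrac\gamma2(t^k_{ex})^2+g(x^k,s^k)\;=\;h(x^k)-h(y^{k+1})\;\le\;h(x^k)-h(x^{k+1}).\tag{3}$$

For an accepted step, $t^k_{ex}=\|s^k\|$ and the equality is the definition of $g$. For a rejected step, both sides of the equality are zero. The inequality is line 4 of the algorithm. Summing (3) over $k$ gives

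$$\tfrac\gamma2\sum_{k\ge0}(t^k_{ex})^2+\sum_{k\ge0}g(x^k,s^k)\;\le\;\Delta_0:=h(x^0)-h^*<\infty,$$

which proves (i).

*(ii) Averaging.* By (S1), (F1) and the last bound,

$$\mathbb E\int_B\sum_{k\ge0}g(x^k,s)\,\mu(ds)\;=\;\mathbb E\sum_{k\ge0}g(x^k,s^k)\;\le\;\Delta_0.\tag{4}$$

The integral over $B$ is therefore finite almost surely. Fix a run on which it is finite. Its integrand is then finite for $\mu$-almost every $s$, so the set

$$Z:=\{s\in B: g(x^k,s)\to0\text{ as }k\to\infty\}$$

has $\mu(Z)=1$. By (S2), $Z$ is dense in $B$.

*Passing to the limit.* Let $x^{k_j}\to x^*$ be any convergent subsequence of this run. Then $x^*\in C$, and

$$U:=\{s\in L: x^*+s\in\operatorname{ri}C,\ \|s\|<r\}$$

is open in $L$ and contained in $B$. Take $s\in Z\cap U$. The points $x^{k_j}+s$ lie in $\operatorname{aff}C$ and converge to $x^*+s\in\operatorname{ri}C$, so they lie in $C$ for large $j$. For these $j$,

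$$h(x^{k_j})-h(x^{k_j}+s)-\tfrac\gamma2\|s\|^2\;\le\;g(x^{k_j},s)\;\longrightarrow\;0.$$

Since $h$ is continuous, the inequality in (2) holds on $Z\cap U$, and hence on its closure. This closure contains $U$, because $Z$ is dense in $B$ and $U$ is open. By (F2), it then contains every $s$ with $x^*+s\in C$ and $\|s\|<r$. This proves (2).

Finally, let $d\in D_C(x^*)$. By convexity of $C$, (2) applies to $s=td$ for all small $t>0$, and gives

$$\frac{h(x^*+td)-h(x^*)}{t}\;\ge\;-\frac\gamma2\,t\,\|d\|^2.$$

Letting $t\downarrow0$ and using A2 yields $h'(x^*;d)\ge0$. $\qquad\blacksquare$

The following remarks record by-products of the proof.

**Remark 4.1 (Sharpness).** Inequality (2) is strictly stronger than d-stationarity. For $h(x)=-|x|^{3/2}$ and $C=[-1,1]$, the origin is d-stationary but violates (2) for every $\gamma$ and $r$.

No point that satisfies (2) can be excluded for all oracles and starting points. At such a point $x^*$, the inequality extends to feasible steps with $\|s\|=r$ by continuity along segments, so every trial step is rejected. With $x^0=x^*$ and $\mathcal O_C(x)=x$, the run stays at $x^*$ forever.

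**Remark 4.2 (Hypotheses used).** Part (i) and inequality (2) require only that $h$ be continuous and bounded below on $C$. Assumption A2 enters in the last line alone. If $h$ is locally Lipschitz, the difference quotients at $x^*$ show that $h'(x^*;\cdot)$ is Lipschitz, so it is also nonnegative on the closure of $D_C(x^*)$.

No step uses an inner product. The theorem and its proof therefore hold for any norm on $\mathbb R^n$, with $S^{n-1}$ its unit sphere. A random starting point is also allowed: divide both sums in (4) by $1+\Delta_0$, and use the independence of $s^k$ from $(x^0,x^k)$ to bound the expectation by $1$.

**Remark 4.3 (Exact line searches).** Part (ii) uses the update rule only through feasibility and the bound $g(x^k,s^k)\le h(x^k)-h(x^{k+1})$. The line-search exploration of Greenstein and Hallak [2026b, Algorithm 1] ensures that $h(x^{k+1})\le h(x^k+tv^k_{ex})+\frac\gamma2t^2$ for every feasible $t\in[0,r]$, including $t=0$. If we draw an independent uniform $\hat t^k\in[0,r]$ for the analysis only, the same bound holds. Part (ii) thus covers that method as well.

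## 5 Conclusions and Limitations

**Conclusions.** The random exploration theorem follows from the descent relation (3) and its average (4). Holding the step fixed removes the need for the Borel–Cantelli construction, the geometry of the feasible cone and the Lipschitz estimates. It also identifies (2) as the exact oracle-independent guarantee for accumulation points.

**Limitations.** Like the original, the theorem does not assert that accumulation points exist, and it gives no rate of approach to d-stationarity. The averaging step uses a common sampling law, so it does not cover sampling radii that shrink to zero.
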